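\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\one{\mathbbm{1}}
\def\Safe{\mathcal{S}_{\text{safe}}}
\def\Range{\mathcal{R}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Horizon-Free Policy Gradients for Probabilistic Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the gradient of the probability that a policy keeps a system in a safe set for $T$ steps. The known expression adds one score per time step, and its variance grows with $T$. We give an exact expression with one term per distinct state, in which only the last visit to each state is scored. With $n$ safe states, scores bounded by $G$ and failure probability at most $\delta$, it yields a model-free estimate from $N$ ordinary episodes whose mean squared error is at most $25n^2G^2\delta/N$, for every horizon. We determine the minimax error up to absolute constants, jointly in $n,T,\delta$ and $N$, and we show that no unbiased estimate from $N$ episodes can be horizon-free. For continuous states with a known minorization, the error grows only as $\log^2 T$. Finally, for finite state spaces we prove that the gradient is Lipschitz uniformly in $T$, so that gradient ascent reaches an approximately stationary policy in a number of episodes that does not depend on the horizon.
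\end{abstract}

\begin{IEEEkeywords}
reinforcement learning, probabilistic constraint, policy gradient, horizon-free estimation
\end{IEEEkeywords}

\section{Introduction}
Reinforcement learning (RL) is often applied to systems that must run for a long time without a single failure. Constrained Markov Decision Processes~\cite{altman} limit the expected amount of unsafe behavior. A probabilistic constraint addresses failures directly, by asking that the entire trajectory stay in a safe set with high probability.

Chen, Subramanian and Paternain~\cite{chen23} expressed the gradient of this probability in the form of REINFORCE~\cite{williams}, and left the improvement of the resulting estimate, its data efficiency and the convergence of the algorithm as open directions. They later reduced the variance by means of a critic and analyzed a primal-dual method~\cite{chen24}. Recent works treat general trajectory constraints with baselines~\cite{mestres} and combine chance constraints with recursive variance reduction~\cite{lu}. All these expressions follow the likelihood-ratio method~\cite{glynn} in adding one score for every time step. The variance of the estimate in~\cite{chen23} is of order $T$ even when there is only one safe state.

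On the other hand, tabular RL is possible with a number of episodes that is independent of the horizon~\cite{li,zhang,zhou}. In particular, Zhang, Ji and Du~\cite{zhang} proved that changing the transition probabilities of an $n$-state model by factors $e^{\pm\epsilon}$ changes the value of a stationary policy, for nonnegative rewards, by at most a factor $e^{4n\epsilon}$ (see~\cite{ocinneide} for stationary distributions). It is therefore known that the \emph{size} of the gradient is bounded uniformly in $T$. That inequality does not say how to estimate the gradient, and it does not control second derivatives.

The main result of this work, in Section~\ref{sec_gradient}, is an expression for the gradient whose \emph{integrand} is bounded uniformly in $T$. Like the analysis in~\cite{zhang} it proceeds by local perturbations, and like regenerative gradient estimation~\cite{glasserman} it cuts trajectories into excursions. Its new feature is that the scores of all completed excursions from a state are replaced by a single bounded baseline. Section~\ref{sec_estimate} turns the expression into an estimate that needs no critic, model or resets. To our knowledge this is the first policy gradient estimate whose error is independent of the horizon without discounting or mixing assumptions. Section~\ref{sec_lower} gives matching lower bounds, and Section~\ref{sec_smooth} establishes horizon-free smoothness and convergence. As is customary in horizon-free RL, data are counted in episodes.

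\section{Problem Formulation}\label{sec_problem}
We consider a Markov Decision Process (MDP) with standard Borel state and action spaces $\mathcal{S}$ and $\mathcal{A}$, an unknown time-homogeneous transition kernel, initial distribution $\mu$, bounded reward $r$ and horizon $T\geq1$. An episode is a sequence $(S_t,A_t)_{t=0}^T$ generated by a stationary policy $\pi_\theta$, $\theta\in\Real^d$. We write $r_t=r(S_t,A_t)$ and $V(\theta)=\E[\sum_{t=0}^T r_t]$. A subscript $s$ on $\E$ or $\Prob$ means that $S_0=s$. The letters $c,C$ denote positive absolute constants.

Given a safe set $\Safe$, let $\tau=\inf\{t\geq0:S_t\notin\Safe\}$ and
\[
p_T(\theta)=\Prob(\tau>T),\qquad q_T(\theta)=1-p_T(\theta).
\]
We also set $q_\infty=1-p_\infty=\Prob(\tau<\infty)$. The problem posed in~\cite{chen23} is to maximize $V$ subject to $p_T\geq1-\delta$, and it is approached there by gradient ascent on
\begin{equation}\label{eq_J}
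J(\theta)=V(\theta)+\lambda\, p_T(\theta),\qquad \lambda>0.
\end{equation}

Throughout, $\pi_\theta(\cdot|s)$ is a positive density that is continuously differentiable in $\theta$. To differentiate under the integral sign, we assume that every parameter has a neighborhood $U$ with $\sup_s\int\sup_{\theta\in U}(\pi_\theta+\|\nabla\pi_\theta\|)\,da<\infty$. The score $\psi=\nabla_\theta\log\pi_\theta$ is then \emph{centered}: writing $\psi_t=\psi(S_t,A_t)$, we have $\E_s[\psi_0]=0$ for all $s$ and $\sup_s\E_s\|\psi_0\|<\infty$. The likelihood-ratio formula~\cite{glynn,williams} states that $\nabla V=g$, where
\begin{equation}\label{eq_lr}
g=\E\Big[\sum_{u=0}^T r_u\sum_{t=0}^u\psi_t\Big],
\end{equation}
and the main theorem of~\cite{chen23} states that
\begin{equation}\label{eq_source}
\nabla p_T=\E\Big[\one(\tau>T)\sum_{t=0}^{T-1}\psi_t\Big].
\end{equation}

To treat $V$ and $p_T$ together we use the \emph{stopped MDP}. In it, every unsafe state pays reward one and moves to a new absorbing state, and all other rewards are zero. There is no choice of action at the unsafe states or at the new state, so the score vanishes there. The stopped MDP has $r_u=\one(\tau=u)$ and value $q_T$, and its episodes can be read off the original ones.

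\begin{definition}
A state $s$ is \emph{controlled} if $\pi_\theta(\cdot|s)$ depends on $\theta$. A problem is \emph{$(n,G)$-bounded} if at most $n$ safe states are controlled and $\|\psi\|\leq G$ for all $s$, $a$ and $\theta$.
\end{definition}

This covers every problem with $n$ safe states and bounded scores. It places no restriction on the number of actions, the dimension $d$ or the transition probabilities.

\section{The Last-Visit Gradient of Probabilistic Constraints}\label{sec_gradient}
Our expression involves three quantities. The first is the set $\Range_u=\{S_0,\dots,S_u\}$ of distinct states seen by time $u$. The second is the score at the last visit to $s\in\Range_u$,
\[
L_u(s)=\psi_t,\quad\text{where } t=\max\{v\leq u:S_v=s\}.
\]
The third is its mean over a run of length $k$ started at $s$,
\[
m_k(s)=\E_s[L_k(s)].
\]
This mean is not zero in general, because whether a visit is the last one depends on the action taken.

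\begin{theorem}\label{thm_main}
Let $\Range$, $L$ and $m$ refer to the stopped MDP. For every state space and every finite $T$,
\begin{equation}\label{eq_main}
\nabla p_T=\E\Big[\one(\tau\leq T)\sum_{s\in\Range_\tau}\big(m_{T-\tau}(s)-L_\tau(s)\big)\Big].
\end{equation}
If the problem is $(n,G)$-bounded, the integrand has norm at most $2nG$. In that case $p_\infty$ is also continuously differentiable, and \eqref{eq_main} holds for $T=\infty$ with the indicator $\one(\tau<\infty)$ and $m_\infty=\lim_k m_k$.
\end{theorem}

\begin{proof}
The proof rests on two lemmas. Both hold for any MDP, any stationary policy and any centered function $\psi$, whether or not it is a score. The first deals with the visits to one state.

\begin{lemma}\label{lem_one}
Let $\Sigma_u(s)=\sum_{t=0}^u\psi_t\one(S_t=s)$. For every state $s$ and every $H\geq0$,
\[
\sum_{u=0}^H\E_s[r_u\Sigma_u(s)]=\sum_{u=0}^H\E_s\big[r_u\big(L_u(s)-m_{H-u}(s)\big)\big].
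\]
\end{lemma}
\begin{proof}
Let $\rho=\inf\{t\geq1:S_t=s\}$, which may be infinite, and define the formal power series
\begin{gather*}
f=\sum_{k\geq1}\Prob_s(\rho=k)z^k,\qquad
\dot f=\sum_{k\geq1}\E_s[\psi_0;\rho=k]z^k,\\
b=\sum_{k\geq0}\E_s[r_k;\rho>k]z^k.
\end{gather*}
Up to time $u$, the path consists of $j\geq0$ completed excursions from $s$ followed by an unfinished one. The first score of the unfinished excursion is $L_u(s)$, and the first scores of the completed ones add up to $\Sigma_u(s)-L_u(s)$. By the Markov property at the returns to $s$,
\begin{equation}\label{eq_gf1}
\sum_u\E_s[r_u]z^u=\sum_j f^jb=\frac{b}{1-f},
\end{equation}
and, since any of the $j$ completed excursions can carry the score,
\begin{align}
\sum_u\E_s\big[r_u(\Sigma_u(s)-L_u(s))\big]z^u
&=\sum_j jf^{j-1}\dot f\,b\nonumber\\
&=\frac{b\dot f}{(1-f)^2}.\label{eq_gf2}
\end{align}
Centering gives $\E_s[\psi_0;\rho>k]=-\E_s[\psi_0;\rho\leq k]$, and the generating function of this sequence is $-\dot f/(1-z)$. The same decomposition therefore yields
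\begin{equation}\label{eq_gf3}
\sum_k m_k(s)z^k=-\frac{\dot f}{(1-f)(1-z)}.
\end{equation}
Thus \eqref{eq_gf2} divided by $1-z$ equals minus the product of \eqref{eq_gf1} and \eqref{eq_gf3}. Comparing the coefficients of $z^H$ proves Lemma~\ref{lem_one}.
\end{proof}

\begin{lemma}\label{lem_all}
The vector $g$ in \eqref{eq_lr} satisfies
\begin{equation}\label{eq_general}
g=\E\Big[\sum_{u=0}^Tr_u\sum_{s\in\Range_u}\big(L_u(s)-m_{T-u}(s)\big)\Big].
\end{equation}
\end{lemma}
\begin{proof}
Let $I_t=\one(S_t\notin\Range_{t-1})$, with $\Range_{-1}=\emptyset$. Grouping the scores by the time at which their state is first visited gives
\[
g=\sum_{t=0}^T\E\Big[I_t\sum_{u=t}^Tr_u\Sigma_u(S_t)\Big].
\]
Condition the $t$-th term on $(S_0,A_0,\dots,S_t)$. When $I_t=1$, both $\Sigma_u(S_t)$ and $L_u(S_t)$ depend only on the path from time $t$ onward. Lemma~\ref{lem_one} with $s=S_t$ and $H=T-t$ then allows us to replace $\Sigma_u(S_t)$ by $L_u(S_t)-m_{T-u}(S_t)$. Summing over $t$ proves Lemma~\ref{lem_all}.
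\end{proof}

We return to Theorem~\ref{thm_main}. In the stopped MDP we have $r_u=\one(\tau=u)$ and $g=-\nabla p_T$, so \eqref{eq_general} becomes \eqref{eq_main}. In an $(n,G)$-bounded problem at most $n$ terms of the sum are nonzero, and each has norm at most $2G$.

It remains to treat $T=\infty$. Let $\mathcal{C}$ be the set of controlled safe states from which failure has positive probability. It does not depend on $\theta$, because the densities are positive. From each $s\in\mathcal{C}$ there is, for some $k$, a positive probability of failing within $k$ steps without returning to $s$. This probability is continuous in $\theta$. Hence the number of visits to $s$ has geometric tails, locally uniformly in $\theta$, and the total number $K$ of visits to $\mathcal{C}$ has a locally bounded second moment. On $\{\tau<\infty\}$, almost surely every controlled state that is visited lies in $\mathcal{C}$. So for $T<T'$, \eqref{eq_lr} gives
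\begin{align*}
\|\nabla q_{T'}-\nabla q_T\|&\leq G\,\E[K;T<\tau\leq T']\\
&\leq G\sqrt{\E[K^2]\,(q_\infty-q_T)}.
\end{align*}
The functions $q_T$ are $2nG$-Lipschitz and converge pointwise to $q_\infty$, hence locally uniformly. Their gradients therefore converge locally uniformly, and the limit is $\nabla q_\infty$. For $s\in\mathcal{C}$ the sequence $L_k(s)$ is eventually constant, so $m_k(s)$ converges. Bounded convergence in \eqref{eq_main} finishes the proof of Theorem~\ref{thm_main}.
\end{proof}

If the process never returns to a state, then $m=0$ and \eqref{eq_main} is \eqref{eq_source} with the constant baseline one, stopped at $\tau$. Every repeated visit removes one term from the sum. Lemma~\ref{lem_all} gives the same improvement for $\nabla V$.

\section{Estimation of the Gradient}\label{sec_estimate}
The baseline $m$ is unknown. If the system can be reset, one extra run from each visited state gives an unbiased estimate of \eqref{eq_main}, bounded by $2nG$ in an $(n,G)$-bounded problem. Without resets, we read the baseline from another episode that visits the same state. Comparing episodes at shared states is also the idea behind the group baselines of~\cite{feng}. Here the other episode must have enough time left, and we ensure this by sorting.

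Take $N$ independent episodes, indicated by superscripts, and let $\sigma_i(s)$ be the time of the first visit of episode $i$ to $s$. For each $s$, list the episodes that visit $s$ in increasing order of $\sigma_i(s)$, breaking ties by index. If $j$ immediately precedes $i$ in the list, put
\[
\hat m^i_k(s)=L^j_{\sigma_j(s)+k}(s).
\]
If $i$ is first in the list, put $\hat m^i_k(s)=0$. The estimate is
\begin{equation}\label{eq_est}
\hat g=\frac1N\sum_{i=1}^N\sum_{u=0}^Tr^i_u\sum_{s\in\Range^i_u}\big(L^i_u(s)-\hat m^i_{T-u}(s)\big).
\end{equation}
It uses only observed data, because $\sigma_j(s)\leq\sigma_i(s)\leq u$ implies $\sigma_j(s)+T-u\leq T$. It has no tuning parameters.

\begin{theorem}\label{thm_est}
Let $\psi$ be centered, bounded in norm by $G$, and zero outside a set of $n$ states. With $W=\sum_{u=0}^T|r_u|$,
\[
\E\|\hat g-g\|^2\leq 25\,n^2G^2\,\E[W^2]/N.
\]
In particular, in an $(n,G)$-bounded problem the estimate $\hat\nabla p_T=-\hat g$ computed in the stopped MDP satisfies, for all $T$ and $N$,
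\begin{equation}\label{eq_mse}
\E\|\hat\nabla p_T-\nabla p_T\|^2\leq 25\,n^2G^2\,q_T/N.
\end{equation}
\end{theorem}

\begin{proof}
Write $\|\cdot\|_2$ for the root mean square norm and set $\kappa=G\sqrt{N\E[W^2]}$. Fix one of the $n$ states $s$ and drop it from the notation. Its contribution to $N\hat g$ is $\sum_i(X_i+Y_i)$, where
\begin{align*}
X_i&=\sum_{u=\sigma_i}^Tr_u^i\big(L^i_u-m_{T-u}\big),\\
Y_i&=\sum_{u=\sigma_i}^Tr_u^i\big(m_{T-u}-\hat m^i_{T-u}\big).
\end{align*}
Both are zero if episode $i$ does not visit $s$, and both have norm at most $2GW^i$. The $X_i$ are independent and identically distributed, and their mean is the contribution of $s$ to \eqref{eq_general}. Hence $\|\sum_i(X_i-\E X_i)\|_2\leq2\kappa$.

For the analysis, continue every episode beyond time $T$, and condition on $\sigma_1,\dots,\sigma_N$. This fixes the list $i_1,\dots,i_K$. Let $\omega_k$ be the path of episode $i_k$ from its first visit to $s$ onward. By the strong Markov property, the $\omega_k$ are conditionally independent with law $\Prob_s$. For $k\geq2$, the vector $Y_{i_k}$ is a function of $(\omega_{k-1},\omega_k)$. Its rewards come from $\omega_k$, and each $\hat m^{i_k}_v$ is a function of $\omega_{k-1}$ with mean $m_v$. Therefore
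\[
\E[Y_{i_k}\mid\omega_k,\dots,\omega_K]=0 .
\]
For $l>k$, the vector $Y_{i_l}$ is determined by $\omega_k,\dots,\omega_K$. So $Y_{i_2},\dots,Y_{i_K}$ are conditionally orthogonal, and
\[
\E\Big\|\sum_{k\geq2}Y_{i_k}\Big\|^2\leq\E\sum_{i=1}^N\|Y_i\|^2\leq4\kappa^2.
\]
The first episode of the list, if there is one, has $\hat m=0$. Thus $\|Y_{i_1}\|^2\leq G^2\sum_i(W^i)^2$ and $\|Y_{i_1}\|_2\leq\kappa$.

Each state therefore contributes an error of norm at most $5\kappa/N$, and the triangle inequality over the $n$ states proves the first claim. In the stopped MDP we have $W=\one(\tau\leq T)$, which gives \eqref{eq_mse}.
\end{proof}

In a continuous space states need not repeat. Repetitions can then be created by splitting~\cite{nummelin}, carried out after the fact as in~\cite{mykland}. Let $P_\theta(s,\cdot)$ denote the law of $S_{t+1}$ given $S_t=s$.

\begin{theorem}\label{thm_cont}
Fix $\theta$ and $\delta\in(0,1]$ with $q_T(\theta)\leq\delta$, and assume that $\E_s\exp(\|\psi_0\|/G)\leq2$ for all safe $s$. Suppose that $\Safe$ is partitioned into $n$ cells, and that there are $\alpha>0$ and probability measures $\nu_1,\dots,\nu_n$ with $P_\theta(s,\cdot)\geq2\alpha\nu_j$ for $s$ in cell $j$. Suppose also that the density $w(s,\cdot)=\alpha\,d\nu_j/dP_\theta(s,\cdot)\leq1/2$ can be evaluated. Then $\nabla p_T$ can be estimated from $N$ episodes with mean squared error at most
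\[
\frac{Cn^2G^2\delta}{\alpha^2N}\log^2\frac{2NT}{\delta}.
\]
\end{theorem}

\begin{proof}
Given the trajectory, mark each transition $t<\tau$ independently with probability $w_t=w(S_t,S_{t+1})$, and set
\[
\tilde\psi_t=\psi_t\,\one(t\text{ is unmarked})/(1-w_t).
\]
Averaging over the marks gives back $\psi_t$. So the $\tilde\psi_t$ are martingale differences with $\|\tilde\psi_t\|\leq2\|\psi_t\|$, and $\nabla q_T=\E[\one(\tau\leq T)\sum_{t<\tau}\tilde\psi_t]$.

Given the past and a state $S_t$ in cell $j$, the transition is marked with probability $\alpha$. In that case $S_{t+1}$ has law $\nu_j$ and $\tilde\psi_t=0$. Discard the actions of the marked transitions. The episode then splits into blocks, each ending with a marked transition or at time $\tau$. A block of type $j$ starts from $\nu_j$, where $\nu_0=\mu$, and given its type it is independent of the earlier blocks.

Let $\Psi$ be the sum of the $\tilde\psi_t$ over a block. Given the type, $\Psi$ has mean zero by optional stopping. If $\|\Psi\|>4Gk$, then either the block has more than $k$ transitions or the norms of its first $k$ original scores add up to more than $2Gk$. Hence
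\begin{equation}\label{eq_tail}
\Prob(\|\Psi\|>4Gk)\leq(1-\alpha)^k+2^ke^{-2k}\leq2e^{-\alpha k}.
\end{equation}

Form an auxiliary MDP that has the $n+1$ types among its states. At a type, the action is a whole block and the centered function is $\Psi$. The remaining steps of the block are then replayed deterministically, with centered function zero, and reward one is paid at time $\tau$. For this MDP, $g=\nabla q_T$. Consider its estimate \eqref{eq_est}.

Take $k=\lceil4\alpha^{-1}\log(2NT/\delta)\rceil$ and write $\Psi=\Psi'+\Psi''$, where $\Psi'$ is $\Psi\one(\|\Psi\|\leq4Gk)$ minus its mean given the type. Then $\|\Psi'\|\leq8Gk$. By \eqref{eq_tail} and the Cauchy--Schwarz inequality, for every type,
\[
\|\Psi''\|_2\leq\eta:=C(G/\alpha)e^{-\alpha k/4}\leq \frac{CG\delta}{\alpha NT}.
\]
Both $\hat g$ and $g$ are linear in $\Psi$. By Theorem~\ref{thm_est}, the error due to $\Psi'$ has norm at most $40(n+1)Gk\sqrt{\delta/N}$. Each episode has at most one nonzero reward, so each of the at most $N(T+1)$ blocks enters $N\hat g$ at most twice. The error due to $\Psi''$ thus has norm at most $3(T+1)\eta$. Adding the two gives the stated bound.

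Finally, a block may be unfinished at time $T$. The coefficients of the blocks in $\hat g$ depend only on the data and marks observed by time $T$. Replacing each unfinished sum by its observed part therefore replaces $\hat g$ by its conditional expectation, which does not increase the error.
\end{proof}

The hypotheses hold for the navigation model of~\cite{chen23}, where $S_{t+1}=S_t+T_sA_t$, the safe set is bounded and the policy is Gaussian with a Lipschitz mean. Cells that are small relative to the exploration noise give a constant $\alpha$, and $w$ does not depend on the obstacles. The number of cells can be large, so the benefit is confined to long horizons.

\section{Optimality of the Estimate}\label{sec_lower}
In this section an estimate is any, possibly randomized, function of $N$ independent episodes of $\pi_\theta$. It may use everything about the problem except the transition kernel. Let $\mathcal{E}$ be the infimum over estimates of the worst mean squared error for $\nabla p_T(\theta)$, over $(n,G)$-bounded problems with $q_T(\theta)\leq\delta$.

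\begin{theorem}\label{thm_minimax}
Let $n,N\geq1$, $T\geq2$, $0<\delta\leq1/2$ and $\Lambda=\min\{n^2,\,T^2,\,T\log(1/\delta)\}$. Then
\[
c\;\leq\;\frac{\mathcal{E}}{G^2\Lambda\,\delta\min\{\delta,1/N\}}\;\leq\;C.
\]
\end{theorem}

\begin{proof}
We begin with the upper bound. Let $M=\sum_{t<\min(\tau,T)}\psi_t$, so that $\nabla q_T=\E[\one(\tau\leq T)M]$. Pinelis' inequality for vector martingales with $T$ increments bounded by $G$ states that $\Prob(\|M\|^2\geq y)\leq2e^{-y/(2TG^2)}$~\cite[Theorem 3.5]{pinelis}. Integrating the minimum of this bound and $\delta$, and using also $\|M\|\leq TG$, we obtain
\[
\E[\|M\|^2;\tau\leq T]\leq\delta G^2\min\{T^2,\,2T(1+\log(2/\delta))\}.
\]
So either the sample mean of $-\one(\tau\leq T)M$ or the estimate of Theorem~\ref{thm_est} has error at most $CG^2\Lambda\delta/N$. The same display with the Cauchy--Schwarz inequality, together with Theorem~\ref{thm_main}, gives $\|\nabla p_T\|^2\leq CG^2\Lambda\delta^2$. This bounds the error of the estimate zero.

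For the lower bound, take actions $a=\pm1$ and, at every controlled state,
\begin{equation}\label{eq_policy}
\pi_\theta(a|s)=\frac{e^{G\theta a/2}}{2\cosh(G\theta/2)}.
\end{equation}
Then $|\psi|\leq G$. We work at $\theta=0$, where the actions are uniform and $\psi=Ga/2$.

The safe states are $-k,\dots,k$ and $S_0=0$. Those with $|s|<k$ are controlled and follow $S_{t+1}=S_t+A_t$. The state $-k$ is absorbing. From $k$ the system moves to an absorbing unsafe state with probability $w$, and to $-k$ otherwise. Let $\beta$ be the probability of reaching $k$ by time $T-1$. The scores of any failing episode add up to $Gk/2$, so
\[
q_T=\beta w,\qquad \nabla q_T=Gk\,q_T/2.
\]
Set $H=T-1$, $j=\min\{H,\max\{1,\lfloor\log_{11}(1/\delta)\rfloor\}\}$, $\ell=\lfloor H/j\rfloor$ and
\[
k=\min\big\{\lceil n/2\rceil,\lceil j\sqrt\ell/2\rceil\big\}.
\]
There are $2k-1\leq n$ controlled states, and $k^2\geq c\Lambda$ because $j\ell\geq H/2$. By the Paley--Zygmund inequality and symmetry, a sum of $\ell$ uniform signs is at least $\sqrt\ell/2$ with probability at least $3/32>1/11$. A sum of $j\ell$ signs is thus at least $k$ with probability at least $11^{-j}\geq\delta/11$. The same holds for its negative, and $\beta$ is half the probability of reaching $\pm k$ by time $H$. Hence $\beta\geq\delta/11$.

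Let $\eta=\min\{1,(N\delta)^{-1/2}\}$ and compare $w=\delta/(44\beta)\leq1/4$ with $w'=(1+\eta)w$. Both problems have $q_T\leq\delta$. The Kullback--Leibler divergence between the two laws of the data is at most
\[
N\beta\frac{(w'-w)^2}{w(1-w)}\leq\frac{N\eta^2\delta}{33}\leq\frac1{33},
\]
and the two gradients differ by $Gk\eta\delta/88$. Le Cam's two-point method~\cite[Chapter 2]{tsybakov} gives $\mathcal{E}\geq c(Gk\eta\delta)^2$, which is the claim.
\end{proof}

Thus \eqref{eq_mse} is optimal up to a constant when $N\geq1/\delta$ and $\Lambda=n^2$. For shorter horizons, or without a bound on the number of states, the classical estimate with baseline one already attains the minimax order. Some additional structure, such as that of Theorem~\ref{thm_cont}, is therefore necessary in continuous spaces.

The estimate \eqref{eq_est} is biased, through the first episode of each list. The next result shows that bias cannot be avoided. In particular, no unbiased use of baselines or critics fitted on the $N$ episodes makes \eqref{eq_source} horizon-free.

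\begin{theorem}\label{thm_unbiased}
Let $T\geq3$. There is a family of $(1,G)$-bounded problems with four states such that every estimate of $\nabla p_T$ that is unbiased on the family has variance at least $cG^2T/N^2$ on one of its members.
\end{theorem}

\begin{proof}
The states are an initial state, a controlled state $s$ with policy \eqref{eq_policy} at $\theta=0$, a safe sink and an unsafe sink. The initial state leads to $s$ with probability $h\in[0,1]$, and otherwise to the safe sink. Let $H=T-1$ and $\epsilon=1/(2H)$. Action $a$ at $s$ leads to the unsafe sink, the safe sink and $s$ with respective probabilities
\[
x,\qquad\epsilon-x+ba,\qquad1-\epsilon-ba,
\]
where $x,b\in\{0,\epsilon/2\}$. Since $q_T=hx\sum_{k=0}^{H-1}(1-\epsilon-b\tanh(G\theta/2))^k$, we have $\nabla p_T=h\Gamma_{x,b}$ with
\[
\Gamma_{x,b}=\frac{Gxb}{2}\sum_{k=1}^{H-1}k(1-\epsilon)^{k-1}.
\]
This is at least $G/256$ if $x=b=\epsilon/2$, and zero otherwise.

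Let $\xi$ be an unbiased estimate, and let $Q_{x,b}$ be the law of the data given that exactly one episode reaches $s$. The identity $\E[\xi]=h\Gamma_{x,b}$ is polynomial in $h$. Its constant and linear coefficients give $\int\xi\,dQ_{x,b}=\Gamma_{x,b}/N$. Now fix $x=b=\epsilon/2$ and set $\nu=Q_{x,b}-Q_{x,0}-Q_{0,b}+Q_{0,0}$. Then $\int\xi\,d\nu\geq G/(256N)$.

We compute $d\nu/dQ_{x,0}$. A path that stays at $s$ until time $T$ has a probability that does not depend on $x$, so the density is zero there. For a path that leaves $s$ at its $k$-th decision, let $Z=\prod_{t<k}(1-ba_t/(1-\epsilon))$, where $a_1,\dots,a_k$ are its actions at $s$. If it fails, the density is $Z-1$. If it enters the safe sink, the density is
\[
\frac{Z(\epsilon-x+ba_k)-(\epsilon-x)-Z(\epsilon+ba_k)+\epsilon}{\epsilon-x}=1-Z.
\]
Under $Q_{x,0}$ the actions are uniform and independent of $k$. The density therefore has second moment at most $(1+\epsilon^2)^H-1\leq1/(2H)$. By the Cauchy--Schwarz inequality,
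\[
\int\xi^2dQ_{x,0}\geq2HG^2/(256N)^2.
\]
In the problem with parameters $(x,0)$ and $h=1/N$ the gradient is zero, and exactly one episode reaches $s$ with probability at least $1/e$. The variance there is at least $cG^2T/N^2$.
\end{proof}

\section{Smoothness and Convergence}\label{sec_smooth}
Gradient ascent also needs a step size, and the usual bounds on the Hessian grow with $T$. For finite state spaces this dependence can be removed as well.

\begin{theorem}\label{thm_smooth}
Let $|\mathcal{S}|=n$, and let $\pi_\theta$ be twice continuously differentiable with $\|\psi\|\leq G$ and $\|\nabla_\theta\psi\|_{\mathrm{op}}\leq G^2$. Put $\gamma=T/(T+1)$, and suppose that $\E\sum_{u\geq0}\gamma^u|r_u|\leq1$ under every stationary policy. Then $\|\nabla^2V\|_{\mathrm{op}}\leq Cn^7G^2$.
\end{theorem}

The condition on the reward holds if $|r|\leq1/(T+1)$. It also holds in the stopped MDP, so the same bound applies to $p_T$.

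\begin{proof}
We bound the derivatives of a generating function on the unit circle and then return to the time domain. The key step is a reverse triangle inequality for return times.

\begin{lemma}\label{lem_return}
Let $\rho$ be the first return time to $s$ of a Markov chain on $n$ states, possibly with killing. Let $z$ be complex with $|z|=1$, and set $z^\infty=0$. Then
\[
\E_s|1-z^\rho|\leq18n^2\,\big|\E_s[1-z^\rho]\big|.
\]
\end{lemma}
\begin{proof}
Let $f=\E_s[z^\rho]$, $M_t=\E_s[z^\rho\mid S_0,\dots,S_t]$ and $\Delta=\sup_{t\geq1}|1-M_t|$. Martingale convergence gives $\Delta\geq|1-z^\rho|$. Since $|1-y|^2\leq2\re(1-y)$ for $|y|\leq1$, Doob's inequality gives
\begin{equation}\label{eq_doob}
\E_s[\Delta^2]\leq8\re(1-f).
\end{equation}

We claim that on the event $\Omega_0=\{\Delta<n^{-2}\}$ the number $\im z^\rho$ is either always nonnegative or always nonpositive. Let $\chi(y)=\E_y[z^{\sigma}]$, where $\sigma\geq0$ is the hitting time of $s$. On $\Omega_0$ we have $\rho<\infty$. The numbers $z^t\chi(S_t)$ equal $1$ for $t=0$ and $M_t$ for $1\leq t\leq\rho$, so their principal arguments are smaller than $\pi/(2n^2)$ in absolute value. Give each edge $(y,y')$ of such a path the angle $\Arg(z\chi(y')/\chi(y))$. These angles are smaller than $\pi/n^2$ in absolute value, and along the path they add up to $\Arg z^\rho$.

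The edges of the closed path can be partitioned into simple cycles. A cycle of length $\ell\leq n$ has total angle $\phi\equiv\ell\Arg z\pmod{2\pi}$, with $|\phi|<\pi\ell/n^2$. For any two such cycles, taken from the same path or from different paths in $\Omega_0$, the number $\ell'\phi-\ell\phi'$ is a multiple of $2\pi$ of absolute value less than $2\pi$. It is therefore zero. So all the cycles have angles of the same sign, which proves the claim.

By the claim and \eqref{eq_doob},
\begin{align*}
\E_s|\im z^\rho|&\leq|\im f|+2\,\E_s[\Delta;\Omega_0^c]\\
&\leq|\im f|+16n^2\re(1-f).
\end{align*}
Adding $\E_s|\re(1-z^\rho)|=\re(1-f)$ proves Lemma~\ref{lem_return}.
\end{proof}

Fix $\theta$ and a unit vector $v$. For $x\in[-1,1]^n$ define the policy $\pi^x(a|s)=\pi_\theta(a|s)(1+x_sv^\top\psi(s,a)/G)$, with transition matrix $P_x$, mean reward vector $r_x$ and value $V_x$. The value is a polynomial in the transition matrix and the mean rewards, so the chain rule gives
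\begin{equation}\label{eq_chain}
v^\top\nabla^2V\,v=G^2\sum_{s,s'}\partial_s\partial_{s'}V_x\big|_{x=0}+g_\varphi .
\end{equation}
Here $\partial_s=\partial/\partial x_s$, and $g_\varphi$ is \eqref{eq_lr} with $\psi$ replaced by the centered function $\varphi=(v^\top\psi)^2+v^\top(\nabla\psi)v$. Since $|\varphi|\leq2G^2$ and $\gamma^{-T}\leq e$, Lemma~\ref{lem_all} gives $|g_\varphi|\leq4enG^2$.

To bound the sum in \eqref{eq_chain}, consider
\[
F(z,x)=\sum_{u\geq0}(\gamma z)^u\mu^\top P_x^ur_x=\frac{B(z,x)}{D(z,x)},
\]
where $D=\det(I-\gamma zP_x)$ has no zeros with $|z|\leq1$. Row $s$ of $(P_x,r_x)$ depends only on $x_s$ and is affine in it. By Cramer's rule, $B$ and $D$ are affine in each $x_s$ and have degree at most $n$ in $z$.

Fix $|z|=1$. The hypothesis on the reward gives $|B|\leq|D|$. By the Schur complement formula, $D$ is the product of a principal minor that does not involve $x_s$ and the factor $\E_s[1-z^\rho]$, where $\rho$ is the return time of the killed chain $\gamma P_x$. Changing $x_s$ from $0$ to $1$ affects only the first action of an excursion from $s$, and multiplies its density by at most two. By Lemma~\ref{lem_return}, this change multiplies $|D|$ by at most $36n^2$.

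Put $K=37n^2$. Since $B$ and $D$ are affine in each variable, their partial derivatives at $x=0$ are finite differences over corners of $[0,1]^n$. Their first partial derivatives are thus at most $K|D(z,0)|$ in modulus, and their second ones are at most $K^2|D(z,0)|$. Differentiating $B=FD$ gives $|\partial_sF|\leq2K$ and $|\partial_s\partial_{s'}F|\leq6K^2$ at $x=0$. Hence
\[
h(z)=\sum_{s,s'}\partial_s\partial_{s'}F(z,0)=\sum_{u\geq0}h_uz^u
\]
is bounded by $6n^2K^2$ on the unit circle.

Boyd and Doyle~\cite{boyd} proved that if $h$ is a ratio of polynomials of degree at most $k$ and has no pole in the closed unit disc, then $\sum_u|h_u|\leq(2k+1)\max_{|z|=1}|h(z)|$. This applies with $k=3n$. The sum in \eqref{eq_chain} equals $\sum_{u\leq T}\gamma^{-u}h_u$, so its absolute value is at most $6e(6n+1)n^2K^2\leq Cn^7$. This proves Theorem~\ref{thm_smooth}.
\end{proof}

\begin{corollary}
Let the state space and the policy be as in Theorem~\ref{thm_smooth}, and let $|r|\leq1/(T+1)$. Run $\theta_{k+1}=\theta_k+\eta\hat\nabla J(\theta_k)$ on \eqref{eq_J} with $1/\eta=C(1+\lambda)n^7G^2$, estimating both gradients by \eqref{eq_est} from $N$ fresh episodes. Then, for every $T$ and $K$,
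\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla J(\theta_k)\|^2\leq C'(1+\lambda)^2G^2\Big(\frac{n^7}{K}+\frac{n^2}{N}\Big),
\]
where $C'$ is an absolute constant.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm_smooth}, $\nabla J$ is $1/\eta$-Lipschitz. Each step therefore changes $J$ by at least $\frac\eta2(\|\nabla J\|^2-\|\hat\nabla J-\nabla J\|^2)$. By Theorem~\ref{thm_est}, the squared error has conditional mean at most $25(1+\lambda)^2n^2G^2/N$. Summing over $k$ and using $-1\leq J\leq1+\lambda$ gives the result.
\end{proof}

\section{Conclusions}
We showed that the gradient of a probabilistic safety constraint can be written with one score per distinct state. For finitely many safe states, the resulting estimate has an error that does not depend on the horizon and is minimax optimal for long horizons. No unbiased estimate from a fixed number of episodes is horizon-free. The gradient is also Lipschitz uniformly in the horizon, which gives a horizon-free rate for the penalized method of~\cite{chen23}.

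That rate concerns stationarity of the penalized objective, and it does not by itself imply feasibility or global optimality. We have not tried to optimize the exponent $7$ in Theorem~\ref{thm_smooth}. It remains open whether the logarithm in Theorem~\ref{thm_cont} is needed, and whether a similar bound holds when the minorization exists but is unknown.

\end{document}
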